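\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\begin{document}

\title{A Short Proof of a Corrected Stability Theorem for Run-Time Safety Monitoring of Neural-Network-Enabled Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interval observer monitors a system by computing lower and upper bounds on its state. For Lipschitz systems containing a feedforward network with monotone Lipschitz activations, Xiang (2021) gave a linear program intended to make the observer error practically exponentially stable. This paper gives a short, self-contained proof of that theorem, with one necessary correction. The proof estimates only the width of the interval. It assumes that the initial interval contains the state, that the nonlinearity has continuous bounds with affinely bounded errors, and that observer solutions are unique. The correction is that two scalars in the program must be at least an explicit threshold. Below the threshold the conclusion fails for a linear system with two states, so the theorem as printed is false in general. It is recovered for exactly those constants for which it is true. For the other constants, the printed program is still valid if a specified one of its two gains is used for both bounds.
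\end{abstract}

\section{Introduction}

When a neural network is part of a feedback loop, one would like guaranteed bounds on the state while the system runs. Interval observers \cite{gouze,efimov} supply such bounds from the measurements. Xiang \cite{xiang} built one for systems with an embedded feedforward network, using two auxiliary networks and two observer gains. His main result, \cite[Theorem 3]{xiang}, states that gains obtained from a linear program (LP) make the error practically exponentially stable. The argument there first obtains positivity from a result on cooperative systems. It then propagates the lower and upper errors through the layers with two coupled sequences of matrices, and finally estimates the two halves of a Lyapunov function separately.

Later work uses different design conditions. Wang et al.\ \cite{wang} describe the activations by quadratic constraints. Lan et al.\ \cite{lan} work in discrete time and treat the width of the network output as a disturbance. Harapanahalli et al.\ \cite{hara} bound interval reachable sets by contraction rates. We know of no other proof of \cite[Theorem 3]{xiang}.

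Our proof adds the lower and upper errors before estimating anything. The true state then cancels from the nonlinear terms. Each layer multiplies the width by at most one fixed matrix, and the theorem reduces to one chain of inequalities and two differential inequalities. The coupled layer estimates and the result on cooperative systems are not needed. Beyond elementary inequalities, only basic existence theory for differential equations is used.

Several ingredients are known. The auxiliary networks perform interval bound propagation \cite{gowal}. The product of absolute weight matrices gives the propagated radius of a linear network in \cite[Theorem 3.2]{mao}, and is combined with positive systems theory in \cite{hedesh}. Studying the width of an interval observer is standard; see \cite{lan,jacobian}. The Lyapunov function is that of \cite{xiang}, and the first-exit argument for positivity is classical. What we add is the short route through these ingredients for two different gains, and the exact range of validity of the theorem.

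That range needs stating, because the printed theorem is false in general. The LP contains two scalars $\lo\gamma,\up\gamma$. Under Assumptions \ref{a1}--\ref{a4} below, and for nonnegative initial errors, we prove stability whenever both are at least the number $\gamma$ in (\ref{gamma}). We also show that nothing smaller suffices. The values prescribed in \cite{xiang} can lie below $\gamma$. All references to \cite{xiang} concern its arXiv version of January 2021.

Section II sets up the problem, and Section III contains the whole proof. Section IV shows that the correction is necessary and applies the result to the printed conditions. Section V concludes.

\emph{Notations:} Inequalities and $|\cdot|$ are entrywise, $\|\cdot\|$ is the 1-norm, $I$ is an identity matrix, and $\mathbf 1$ is a vector of ones. Solutions are locally absolutely continuous, and relations between derivatives hold almost everywhere.

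\section{System Description and Problem Formulation}

\subsection{Neural-Network-Enabled Dynamical Systems}

The plant is
\begin{equation}\label{plant}
\dot x=Ax+f(x)+\Phi(x,u),\qquad y=Cx,
\end{equation}
with $x\in\mathbb R^{n_x}$, a Lipschitz function $f$, and a measurable input $u(t)\in\mathbb R^{n_u}$ lying between constant vectors $\lo u\le\up u$. The network is $\Phi(x,u)=\eta_L$, where $\eta_0=[x^\top,u^\top]^\top$ and
\begin{equation}\label{nn}
\eta_\ell=\phi_\ell(W_\ell\eta_{\ell-1}+b_\ell),\qquad \ell=1,\dots,L.
\end{equation}
Here $\phi_\ell$ applies a scalar function $\psi_\ell$ to each entry. The next three assumptions are those of \cite{xiang}.

\begin{assumption}\label{a1}
For some $\alpha>0$, all $\ell$ and all $s'\le s$,
\[
0\le\psi_\ell(s)-\psi_\ell(s')\le\alpha(s-s').
\]
\end{assumption}

\begin{assumption}\label{a2}
Functions $\lo f,\up f:\mathbb R^{2n_x}\to\mathbb R^{n_x}$ are given with $\lo f(\lo x,\up x)\le f(x)\le\up f(\lo x,\up x)$ whenever $\lo x\le x\le\up x$.
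\end{assumption}

\begin{assumption}\label{a3}
For some scalars $\lo\gamma_1,\lo\gamma_2,\up\gamma_1,\up\gamma_2\ge0$ and vectors $\lo\rho,\up\rho\ge0$, whenever $\lo x\le x\le\up x$,
\begin{align*}
f(x)-\lo f(\lo x,\up x)&\le\lo\gamma_1(x-\lo x)+\lo\gamma_2(\up x-x)+\lo\rho,\\
\up f(\lo x,\up x)-f(x)&\le\up\gamma_1(x-\lo x)+\up\gamma_2(\up x-x)+\up\rho.
\end{align*}
\end{assumption}

\subsection{Problem Statement}

Put $\lo W_\ell=\min(W_\ell,0)$ and $\up W_\ell=\max(W_\ell,0)$ entrywise. The auxiliary networks start from $\lo\eta_0=[\lo x^\top,\lo u^\top]^\top$ and $\up\eta_0=[\up x^\top,\up u^\top]^\top$, compute
\begin{equation}\label{aux}
\begin{aligned}
\lo\eta_\ell&=\phi_\ell(\lo W_\ell\up\eta_{\ell-1}+\up W_\ell\lo\eta_{\ell-1}+b_\ell),\\
\up\eta_\ell&=\phi_\ell(\lo W_\ell\lo\eta_{\ell-1}+\up W_\ell\up\eta_{\ell-1}+b_\ell),
\end{aligned}
\end{equation}
and return $\lo\Phi=\lo\eta_L$ and $\up\Phi=\up\eta_L$. Omitting arguments, write $F=f+\Phi$, $\lo F=\lo f+\lo\Phi$ and $\up F=\up f+\up\Phi$. The observer is
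\begin{equation}\label{obs}
\begin{aligned}
\dot{\lo x}&=A\lo x+\lo F+\lo L(y-C\lo x),\\
\dot{\up x}&=A\up x+\up F+\up L(y-C\up x).
\end{aligned}
\end{equation}
With $\lo M=A-\lo LC$ and $\up M=A-\up LC$, the errors $\lo e=x-\lo x$ and $\up e=\up x-x$ obey
\begin{equation}\label{err}
\dot{\lo e}=\lo M\lo e+F-\lo F,\qquad \dot{\up e}=\up M\up e+\up F-F.
\end{equation}
Let $\xi=[\lo e^\top,\up e^\top]^\top$. As in \cite{xiang}, the initial interval contains the state, that is, $\xi(t_0)\ge0$.

The following well-posedness condition is left unstated in \cite{xiang}. Remark \ref{r:unique} shows that it cannot be omitted.

\begin{assumption}\label{a4}
The functions $\lo f,\up f$ are continuous, and (\ref{obs}) has a unique solution for each initial value. For example, $\lo f,\up f$ may be any locally Lipschitz functions.
\end{assumption}

Two standard facts then apply \cite[Ch.~2]{cl}. A solution that cannot be continued past a finite time is unbounded. On each compact interval of its existence, a solution is the uniform limit of the solutions whose initial values tend to its own.

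\begin{definition}\label{def}
System (\ref{err}) is \emph{globally practically uniformly exponentially stable} if there are $c,\lambda>0$ and $r\ge0$, independent of $t_0$, $x(t_0)$ and $u$, such that every solution with $\xi(t_0)\ge0$ exists for all $t\ge t_0$ and satisfies
\begin{equation}\label{goal}
\|\xi(t)\|\le c\,e^{-\lambda(t-t_0)}\|\xi(t_0)\|+r.
\end{equation}
\end{definition}

\begin{problem}
Give LP conditions on $\lo L,\up L$ under which $\xi(t)\ge0$ for all $t\ge t_0$ and (\ref{goal}) holds.
\end{problem}

\section{Run-Time Safety Monitoring Design}

Let $w=\up x-\lo x=\lo e+\up e$ be the width, and set
\begin{align}
\gamma&=\min\{\lo\gamma_1+\up\gamma_1,\ \lo\gamma_2+\up\gamma_2\},\label{gamma}\\
[U,\ V]&=\alpha^L|W_L|\cdots|W_1|,\label{UV}\\
d&=\lo\rho+\up\rho+V(\up u-\lo u),\nonumber
\end{align}
where $V$ consists of the last $n_u$ columns.

\begin{lemma}\label{lem}
Under Assumptions \ref{a1}--\ref{a3}, if $\lo x\le x\le\up x$ and $\lo u\le u\le\up u$, then
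\[
\lo F\le F\le\up F\le\lo F+(\gamma I+U)w+d.
\]
\end{lemma}

\begin{IEEEproof}
Suppose $\lo\eta_{\ell-1}\le\eta_{\ell-1}\le\up\eta_{\ell-1}$. Since $\lo W_\ell\le0\le\up W_\ell$, the argument of $\phi_\ell$ in (\ref{nn}) lies between the two arguments in (\ref{aux}), and these differ by $|W_\ell|(\up\eta_{\ell-1}-\lo\eta_{\ell-1})$. Assumption \ref{a1} gives
\[
\lo\eta_\ell\le\eta_\ell\le\up\eta_\ell\le\lo\eta_\ell+\alpha|W_\ell|(\up\eta_{\ell-1}-\lo\eta_{\ell-1}).
\]
By induction,
\begin{equation}\label{chain}
\lo\Phi\le\Phi\le\up\Phi\le\lo\Phi+Uw+V(\up u-\lo u).
\end{equation}
Next add the two inequalities of Assumption \ref{a3}. The left side becomes $\up f-\lo f$, which does not involve $x$. We may therefore evaluate the right side at $x=\up x$ or at $x=\lo x$, obtaining $\up f-\lo f\le\gamma w+\lo\rho+\up\rho$. Combine this with Assumption \ref{a2} and (\ref{chain}).
\end{IEEEproof}

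Conditions (\ref{c1})--(\ref{c4}) below are conditions (33)--(37) of \cite{xiang}. Only the requirement on $\lo\gamma,\up\gamma$ is changed.

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $\lo\gamma,\up\gamma\ge\gamma$. Suppose that a diagonal matrix $X$, matrices $\lo Y,\up Y$ and a scalar $a$ satisfy
\begin{gather}
X\mathbf 1>0,\label{c1}\\
XA-\lo YC>aI,\qquad XA-\up YC>aI,\label{c2}\\
\begin{bmatrix}
A^\top X-C^\top\lo Y^\top+\lo\gamma X+\lo U^\top X\\
A^\top X-C^\top\up Y^\top+\up\gamma X+\up U^\top X
\end{bmatrix}\mathbf 1<0.\label{c3}
\end{gather}
Here $\lo U,\up U$ are the first $n_x$ columns of $\lo S_0,\up S_0$, for any matrices with $\lo S_L=\up S_L=I$ and
\begin{equation}\label{c4}
\alpha\begin{bmatrix}
\lo S_\ell\up W_\ell-\up S_\ell\lo W_\ell\\
\up S_\ell\up W_\ell-\lo S_\ell\lo W_\ell
\end{bmatrix}\le
\begin{bmatrix}\lo S_{\ell-1}\\ \up S_{\ell-1}\end{bmatrix},\quad \ell=1,\dots,L.
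\end{equation}
Take $\lo L=X^{-1}\lo Y$ and $\up L=X^{-1}\up Y$. Then $\xi(t_0)\ge0$ implies $\xi(t)\ge0$ for all $t\ge t_0$, and (\ref{err}) is globally practically uniformly exponentially stable.
\end{theorem}

\begin{IEEEproof}
If $\lo S_\ell,\up S_\ell\ge P$, then (\ref{c4}) gives $\lo S_{\ell-1},\up S_{\ell-1}\ge\alpha P|W_\ell|$. Starting from $P=I$, we get $\lo U,\up U\ge U$. Put $v=X\mathbf 1>0$. By (\ref{c2}) and (\ref{c3}), there are $\kappa,\lambda>0$ such that both $M=\lo M$ and $M=\up M$ satisfy
\[
M\ge-\kappa I,\qquad v^\top(M+\gamma I+U)\le-\lambda v^\top.
\]
As long as $\xi\ge0$, Lemma \ref{lem} and (\ref{err}) therefore give
\begin{align}
\dot\xi&\ge-\kappa\xi,\label{lower}\\
v^\top\dot w&=v^\top(\lo M\lo e+\up M\up e+\up F-\lo F)\nonumber\\
&\le-\lambda v^\top w+v^\top d.\label{upper}
\end{align}

If $\xi(t_0)>0$, no entry of $\xi$ can vanish: at the first such time $t$, (\ref{lower}) would give $\xi(t)\ge e^{-\kappa(t-t_0)}\xi(t_0)>0$. By continuous dependence, every solution with $\xi(t_0)\ge0$ stays nonnegative while it exists.

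Thus (\ref{upper}) holds throughout, and integrates to
\[
v^\top w(t)\le e^{-\lambda(t-t_0)}v^\top w(t_0)+v^\top d/\lambda.
\]
Since $\|\xi\|=\|w\|$, this gives (\ref{goal}) with $c=\max_iv_i/\min_iv_i$ and $r=v^\top d/(\lambda\min_iv_i)$. In particular the solution is bounded, so it exists for all $t\ge t_0$.
\end{IEEEproof}

\begin{remark}\label{r:least}
The matrices $\lo S_\ell=\up S_\ell=\alpha^{L-\ell}|W_L|\cdots|W_{\ell+1}|$ satisfy (\ref{c4}) with equality, and the proof shows that they form its least solution. The preliminary LP used in \cite{xiang} to find $\lo S_0,\up S_0$ is therefore unnecessary. It suffices to solve (\ref{c1})--(\ref{c3}) with $\lo U=\up U=U$ and $\lo\gamma=\up\gamma=\gamma$.
\end{remark}

\begin{remark}\label{r:unique}
Assumptions \ref{a2} and \ref{a3} say nothing outside the region $\lo x\le\up x$, which is why Assumption \ref{a4} is needed. Take $n_x=1$, $A=-1$, zero gains, $f=\Phi=0$ and $\lo f=-\up f=h(\lo x-\up x)$. Let $h(s)=0$ for $s\le0$ and $h(s)=\sqrt s+s/2$ for $s>0$. Every hypothesis except uniqueness holds, with all constants in Assumption \ref{a3} equal to zero. Yet $\lo e=\up e=-(t-t_0)^2/2$ solves (\ref{err}).
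\end{remark}

\section{Application to the Printed Design Conditions}

The values prescribed in \cite[Theorem 3]{xiang} are
\begin{equation}\label{printed}
\lo\gamma=\lo\gamma_1+\lo\gamma_2,\qquad\up\gamma=\up\gamma_1+\up\gamma_2.
\end{equation}
They arise because, between equations (39) and (40) there, the term $\lo\gamma_2\up e^\top v$ is replaced by $\lo\gamma_2\lo e^\top v$. A similar replacement is made for the upper error. Keeping these terms unchanged leads instead to $\lo\gamma=\lo\gamma_1+\up\gamma_1$ and $\up\gamma=\lo\gamma_2+\up\gamma_2$, which Theorem \ref{main} always covers. It also covers (\ref{printed}) whenever both numbers are at least $\gamma$. This happens, for instance, if they are equal, or if $\lo\gamma_2=\up\gamma_1$, or if $\lo\gamma_1=\up\gamma_2$. In all remaining cases the printed statement fails, as we now show.

\begin{theorem}\label{sharp}
Fix any $\lo\gamma_1,\lo\gamma_2,\up\gamma_1,\up\gamma_2\ge0$ and any $\lo\gamma,\up\gamma\ge0$ with $\min\{\lo\gamma,\up\gamma\}<\gamma$. There is a linear plant with $n_x=2$ and an observer that satisfy Assumptions \ref{a1}--\ref{a4} and (\ref{c1})--(\ref{c4}), and whose error grows exponentially for every $\xi(t_0)>0$.
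\end{theorem}

\begin{IEEEproof}
For $j=1,2$, choose $p_j\in[0,\lo\gamma_j]$ and $q_j\in[0,\up\gamma_j]$ with $p_j+q_j=\gamma$. Define
\[
f=(p_1-p_2)x,\quad\lo f=p_1\lo x-p_2\up x,\quad\up f=q_2\up x-q_1\lo x.
\]
Then $f-\lo f=p_1\lo e+p_2\up e$ and $\up f-f=q_1\lo e+q_2\up e$, so Assumptions \ref{a2} and \ref{a3} hold with $\lo\rho=\up\rho=0$. For $k>0$, put
\[
N=\begin{bmatrix}0&k\\0&0\end{bmatrix},\qquad
E=\begin{bmatrix}-2&1\\1&-2\end{bmatrix}.
\]
Use one layer with identity activation, $\alpha=1$, $W_1=[-N,\ 0]$ and $b_1=0$. Then (\ref{c4}) holds with $\lo S_0=\up S_0=[N,\ 0]$. Take $A=0$, $C=X=I$ and $\lo u=\up u=0$, so that $\lo M=-\lo Y$ and $\up M=-\up Y$ can be chosen freely. The error system is
\begin{equation}\label{linear}
\begin{aligned}
\dot{\lo e}&=(\lo M+p_1I)\lo e+(N+p_2I)\up e,\\
\dot{\up e}&=(\up M+q_2I)\up e+(N+q_1I)\lo e.
\end{aligned}
\end{equation}
It is unchanged if we exchange $(\lo e,\lo M,p_1,p_2)$ with $(\up e,\up M,q_2,q_1)$, so we may assume $\up\gamma<\gamma$. Put $\epsilon=(\gamma-\up\gamma)/4$ and
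\begin{align*}
\lo M&=\begin{bmatrix}-k&0\\k&-k\end{bmatrix}-\lo\gamma I+\epsilon E,\\
\up M&=\begin{bmatrix}0&0\\0&-k\end{bmatrix}-\up\gamma I+\epsilon E.
\end{align*}
The off-diagonal entries are positive, so (\ref{c2}) holds for sufficiently negative $a$. Every column of $\lo M+\lo\gamma I+N$ and of $\up M+\up\gamma I+N$ sums to $-\epsilon$, which gives (\ref{c3}).

The matrix of (\ref{linear}) has nonnegative off-diagonal entries, so $\xi$ stays nonnegative. Dropping nonnegative terms, we find
\begin{align*}
\dot{\up e}_1&\ge k\lo e_2+(q_2-\up\gamma-2\epsilon)\up e_1,\\
\dot{\lo e}_2&\ge k\lo e_1-(k+\lo\gamma+2\epsilon)\lo e_2,\\
\dot{\lo e}_1&\ge p_2\up e_1-(k+\lo\gamma+2\epsilon)\lo e_1.
\end{align*}
Let $\tau=k/(k+\lo\gamma+3\epsilon)$, and take $k$ so large that $(1-\tau^2)p_2\le\epsilon$. Then $Z=\up e_1+\tau\lo e_2+\tau^2\lo e_1$ satisfies
\[
\dot Z\ge\bigl(2\epsilon-(1-\tau^2)p_2\bigr)\up e_1+\epsilon\tau\lo e_2+\epsilon\tau^2\lo e_1\ge\epsilon Z.
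\]
Hence $Z(t)\ge e^{\epsilon(t-t_0)}Z(t_0)$, where $Z(t_0)>0$.
\end{IEEEproof}

\begin{example}
Let $f=\up f=0$ and $\lo f=-4(\up x-\lo x)$. Assumption \ref{a3} holds with equality for $\lo\gamma_1=\lo\gamma_2=4$ and all other constants zero. Here (\ref{printed}) gives $\lo\gamma=8$ and $\up\gamma=0$, whereas $\gamma=4$. The construction with $k=99$ yields
\[
\lo L=\begin{bmatrix}109&-1\\-100&109\end{bmatrix},\qquad
\up L=\begin{bmatrix}2&-1\\-1&101\end{bmatrix}.
\]
Condition (\ref{c2}) holds with $a=-110$, and the left side of (\ref{c3}) equals $-\mathbf 1$. The error obeys $\dot\xi=H\xi$ with
\[
H=\begin{bmatrix}-105&1&4&99\\100&-105&0&4\\0&99&-2&1\\0&0&1&-101\end{bmatrix}.
\]
For $z^\top=[81,90,100,0]$ we have $z^\top H=[495,531,124,8479]\ge z^\top$. So $z^\top\xi$ grows at least like $e^t$ when $\xi(t_0)>0$.
\end{example}

Even so, every solution of the printed LP provides a stable observer.

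\begin{corollary}
Let Assumptions \ref{a1}--\ref{a4} and (\ref{c1})--(\ref{c4}) hold with the values (\ref{printed}). Set both gains equal to $X^{-1}\lo Y$ if $\lo\gamma\ge\up\gamma$, and to $X^{-1}\up Y$ otherwise. Then the conclusions of Theorem \ref{main} hold.
\end{corollary}

\begin{IEEEproof}
Since $\lo\gamma+\up\gamma\ge2\gamma$, the larger of the two is at least $\gamma$. Replace the matrices in (\ref{c4}) by those of Remark \ref{r:least}, which preserves (\ref{c3}). Then apply Theorem \ref{main} with the larger scalar and its matrix $\lo Y$ or $\up Y$ in both blocks.
\end{IEEEproof}

The result for networks driven by the measurement, \cite[Corollary 1]{xiang}, needs no change of constants.

\begin{corollary}
Replace $x,\lo x,\up x$ by $y$ in the inputs of $\Phi,\lo\Phi,\up\Phi$. Let Assumptions \ref{a1}--\ref{a4} and (\ref{c1})--(\ref{c3}) hold with the values (\ref{printed}) and $\lo U=\up U=0$. Then the conclusions of Theorem \ref{main} hold for $\lo L=X^{-1}\lo Y$ and $\up L=X^{-1}\up Y$.
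\end{corollary}

\begin{IEEEproof}
Now (\ref{chain}) holds without the term $Uw$, and positivity follows as before. With $v=X\mathbf 1$, the function $m=\max\{v^\top\lo e,v^\top\up e\}$ is locally absolutely continuous. Almost everywhere its derivative is that of a term attaining the maximum. If this term is $v^\top\lo e$, then $v^\top\up e\le v^\top\lo e$, so Assumption \ref{a3} and (\ref{c3}) give
\[
\dot m\le v^\top(\lo M+\lo\gamma I)\lo e+v^\top d\le-\lambda m+v^\top d
\]
for a fixed $\lambda>0$. The other case is symmetric. Integrating and using $m\le v^\top w\le2m$ gives (\ref{goal}), and hence global existence.
\end{IEEEproof}

\section{Conclusions}

Under Assumptions \ref{a1}--\ref{a4} and for nonnegative initial errors, the stability theorem of \cite{xiang} follows from one estimate of the interval width, provided that $\lo\gamma,\up\gamma\ge\gamma$. The same proof establishes positivity and global existence, and replaces the auxiliary LP by a matrix product. The threshold $\gamma$ cannot be lowered for any choice of the constants in Assumption \ref{a3}. Better conditions would have to use more about the nonlinearity or the network than these constants and the product (\ref{UV}), or take a form other than (\ref{c3}).

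\end{document}
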